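# Sharp Attack Amplification Exponent for Auxiliary Layer-Based Consensus Control of Islanded AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far bounded false data injected at $k$ distributed generators (DGs) can move a single DG when the linear consensus model of secondary control is protected by a hidden auxiliary layer. For the controller of Vaishnav, Jain and Sharma with inter-layer gain $\beta>0$, the worst case over undirected networks with uncompromised leaders is $k^{\alpha+o(1)}$ times the attack amplitude, where
$$\alpha=\frac12\Big(1-\frac1{\sqrt{1+\beta^2}}\Big).$$
Without the auxiliary layer, it is $O(\log^2k)$. The upper bound covers arbitrary bounded time-varying attacks and is independent of network size, link weights and pinning gains. The exponent is attained by one common sinusoid on unweighted trees of maximum degree three. For any number of copies of the network joined by a stable constant coupling, the exponent is $(1-\zeta)/2$, where $\zeta$ is the least damping ratio of the coupling poles visible from the control layer. Changing one gain in the auxiliary layer gives the bound $201(1+\ln k)^2/(1+\beta)$.

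**Index Terms**—AC microgrids, auxiliary layer, false data injection, peak-to-peak gain, resilient control.

## I. Introduction

Distributed secondary control restores frequency and shares active power by exchanging data among neighboring DGs, which exposes it to false data injection. One defense couples the control layer to a virtual network that the attacker cannot reach. This competitive interaction design is due to Gusrialdi, Qu and Simaan [1], [2] and was developed further in, for example, [3]. Vaishnav, Jain and Sharma [4] applied it to both the frequency and power loops of an islanded AC microgrid. They state error bounds proportional to $1/\sqrt{1+\beta^2}$, where $\beta$ is the inter-layer gain.

Those bounds are valid for attacks that converge to a constant. Their derivation replaces a bounded attack by a constant one of no greater norm, and this step fails for oscillating attacks (Section VI). Recent auxiliary-system designs such as [5] allow time variation, but bound the error by the rate of the attack. An attacker limited only in amplitude is free to choose its waveform, and operating limits apply to each DG separately. We therefore ask: *how large an error can $k$ compromised DGs produce at one DG, and does the auxiliary layer reduce it?*

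Related questions arise in vehicle formations. Large amplification is known for asymmetric strings [6], and loss of stability with network size is studied in [7]. Serial consensus with real poles has size-independent transient bounds in the maximum norm [8]. Our networks are undirected and stable at every size. The amplification comes from energy being focused on one node.

The closest mathematical result is the theorem of Liskevich and Perelmuter [9] on the sector in which a symmetric Markov semigroup contracts $\ell^q$; see also [10], [11]. It suggests the exponent $\alpha$, and our examples are discrete relatives of the horn-shaped domains studied in $L^q$ spectral theory [12]. However, it controls one time scale at a time, while an attack can use arbitrarily many. We are not aware of an earlier network-independent peak-to-peak bound for these controllers, or of a matching lower bound. The contributions are as follows:

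i) With uncompromised leaders, the error is at most $67k^\alpha(1+\ln k)^2$ times the attack amplitude on every connected undirected network. For single-frequency attacks, the logarithm can be removed.

ii) Weighted trees attain order $k^\alpha$, and unweighted trees of maximum degree three attain order $k^\alpha/\log k$. On a weighted path of $n$ DGs, one compromised leader suffices for order $n^\alpha$.

iii) We find the exponent for every stable constant coupling of finitely many copies of the network. Additional skew-coupled layers cannot lower it, whereas an overdamped coupling makes it zero.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V treats general couplings, Section VI examines the test network of [4], and Section VII concludes.

### A. Notations, Graph Theory, and Mathematical Preliminaries

We write $\mathrm i=\sqrt{-1}$, $\delta_o$ for the unit vector at node $o$, and $\mathbf 1_S$ for the indicator of a set $S$. Matrix norms are induced norms, and a scalar added to a matrix denotes a multiple of the identity.

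A *network* is a connected undirected graph on $n\ge2$ nodes with weights $a_{jl}\ge0$, Laplacian $L$, and pinning matrix $G=\operatorname{diag}(g_j)$, $g_j\ge0$. Nodes with $g_j>0$ are *leaders*. Put $H=L+G$. The matrix $\mathrm e^{-tH}$ is nonnegative with row sums at most one, so
$$\|(s+H)^{-1}\|_\infty\le1/\operatorname{Re}s\qquad(\operatorname{Re}s>0).\tag{1}$$
For $s>0$, the inverses of $s+H$ and of its principal submatrices are entrywise nonnegative.

Part (b) below is the theorem of [9] for graphs. Part (a) follows the two-point argument of [10] with a complex radial weight. Real radial weights appear in [13].

**Lemma 1.** *Let $|\vartheta|<\pi/2$.*

*(a) Let $\phi:(0,\infty)\to\mathbb C$ be continuous and piecewise $C^1$, with $r\phi(r)\to0$ as $r\to0$ and*
$$\operatorname{Re}\big[\mathrm e^{\mathrm i\vartheta}(2\phi+r\phi')\big]\ge r|\phi'|.\tag{2}$$
*Put $\Psi(w)=\bar w\phi(|w|)$ and $\Psi(0)=0$. Then $\operatorname{Re}\big[\mathrm e^{\mathrm i\vartheta}\sum_j(Hu)_j\Psi(u_j)\big]\ge0$ for all $u\in\mathbb C^n$.*

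*(b) If $1<q\le2$ and $\cos\vartheta\ge2/q-1$, then $\|\exp(-t\mathrm e^{\mathrm i\vartheta}H)\|_q\le1$ for $t\ge0$.*

*Proof.* Along a segment $w=w_0+t\eta$, with $r=|w|$,
$$\eta\frac{d}{dt}\Psi(w)=|\eta|^2\Big(\phi+\frac{r\phi'}2\Big)+\frac{\phi'}{2r}(\eta\bar w)^2$$
except at finitely many points. The last term has modulus $r|\phi'||\eta|^2/2$. Integrating and using (2) gives
$$\operatorname{Re}\big[\mathrm e^{\mathrm i\vartheta}(w_1-w_0)(\Psi(w_1)-\Psi(w_0))\big]\ge0$$
for all $w_0,w_1$. This proves (a), since the sum there equals
$$\sum_{j<l}a_{jl}(u_j-u_l)(\Psi(u_j)-\Psi(u_l))+\sum_jg_ju_j\Psi(u_j).$$
For $\phi=r^{q-2}$, condition (2) reads $q\cos\vartheta\ge2-q$. Part (a) then says that $\|u\|_q^q$ is nonincreasing along $\dot u=-\mathrm e^{\mathrm i\vartheta}Hu$. ∎

The next lemma uses the classical first-passage factorization of the resolvent.

**Lemma 2.** *For $s>0$, let $p(s)=s(s+H)^{-1}\delta_o$ and $\rho(s)=p_o(s)$. Then $\rho$ is positive, nondecreasing, tends to $1$ at infinity, and*
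$$\|H(s+H)^{-2}\delta_o\|_1\le2\rho'(s)/\rho(s).$$

*Proof.* In an orthonormal eigenbasis $v_l$ of $H$, with eigenvalues $\lambda_l$,
$$\rho(s)=\sum_lv_l(o)^2\frac{s}{s+\lambda_l},\tag{3}$$
which gives the first assertions.

Write $p=\rho\chi$, so that $\chi_o=1$. Away from $o$, we have $\chi=(s+H_o)^{-1}(a_{jo})_{j\ne o}$, where $H_o$ is $H$ with row and column $o$ deleted. Hence $\chi\ge0$ and $\chi'\le0$ entrywise. The total mass
$$M=\mathbf 1^Tp=1-\mathbf 1^TG(s+H)^{-1}\delta_o$$
satisfies $M\le1$ and $M'\ge0$. Therefore
$$\|p'\|_1\le\rho'\mathbf 1^T\chi-\rho\mathbf 1^T\chi'=2M\rho'/\rho-M'\le2\rho'/\rho.$$
Finally, $p'=H(s+H)^{-2}\delta_o$. ∎

## II. System Description and Problem Statement

### A. System Description

Up to the sign of the auxiliary state $z$, both error systems of [4, (9), (18)] have the form
$$\dot e=-He+\beta Hz+Ld,\qquad\dot z=-\beta He-Hz.\tag{4}$$
In the *frequency loop*, $G\ne0$ and $e$ is the deviation from nominal frequency. In the *power loop*, $G=0$ and $e$ is the power-sharing error, with $\mathbf 1^Te=0$. The case $\beta=0$ is ordinary consensus. As in the analysis of [4], electrical dynamics and saturation are not modeled.

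**Assumption 1.** The attack $d$ is measurable, vanishes outside a fixed set $S$ of $k\ge1$ compromised DGs, and satisfies $\|d(t)\|_\infty\le1$.

Other amplitudes follow by linearity. Define
$$\gamma=1+\mathrm i\beta,\qquad\theta=\arg\gamma,\qquad\zeta=\cos\theta,\qquad\alpha=\frac{1-\zeta}2.\tag{5}$$
Thus $\zeta=1/\sqrt{1+\beta^2}$ is the factor appearing in the bounds of [4]. Since $x=e+\mathrm iz$ satisfies $\dot x=-\gamma Hx+Ld$, the impulse response from $d$ to $e$ is $\operatorname{Re}(\mathrm e^{-\gamma tH})L$. The contribution of the initial state to $e$ decays to zero.

If $G\ne0$, then $H^{-1}G$ is nonnegative with unit row sums, because $H\mathbf 1=G\mathbf 1$. We have
$$Ld=H\tilde d,\qquad\tilde d=d-H^{-1}Gd,\tag{6}$$
where $\tilde d=d$ if $G=0$. If $S$ contains no leader, then $\tilde d=d$. In general $\|\tilde d\|_\infty\le2$, and for $d=\mathbf 1_S$ we have $\|\tilde d\|_\infty\le1$.

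Let $\beta,\nu>0$. The attack $\operatorname{Re}(\hat d\mathrm e^{-\mathrm i\nu t})$ produces the steady-state phasor
$$\hat e=\frac1{2\gamma}(H-\mu)^{-1}L\hat d+\frac1{2\bar\gamma}(H+\bar\mu)^{-1}L\hat d,\qquad\mu=\frac{\mathrm i\nu}\gamma.\tag{7}$$
As $\nu$ varies, $\mu$ covers the ray $\mathcal R=\{r\,\mathrm i\mathrm e^{-\mathrm i\theta}:r>0\}$. Since $\operatorname{Re}\mu=|\mu|\sin\theta$, (1) gives
$$\Big\|\frac1{2\bar\gamma}(H+\bar\mu)^{-1}H\Big\|_\infty\le\frac\zeta2\Big(1+\frac1{\sin\theta}\Big)\le\frac1\beta.\tag{8}$$

### B. Problem Statement

Define the *attack gain*
$$\Gamma=\sup_d\ \limsup_{t\to\infty}\|e(t)\|_\infty,$$
where $d$ satisfies Assumption 1. Let $\Gamma_{\sin}\le\Gamma$ be the same supremum over single-frequency attacks. We address three problems.

**(P1)** Bound $\Gamma$ in terms of $k$ and $\beta$, uniformly over networks.

**(P2)** Find networks and attacks that attain the growth exponent.

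**(P3)** Determine which inter-layer couplings avoid polynomial growth.

## III. Network-Independent Bounds on Attack Amplification

**Theorem 1 (Upper bounds).** *Consider (4) on any network under Assumption 1.*

*(a) If $S$ contains no leader and $\beta\ge0$, then $\Gamma\le67k^\alpha(1+\ln k)^2$.*

*(b) If $S$ contains no leader and $\beta>0$, then $\Gamma_{\sin}\le25k^\alpha/\alpha$.*

*(c) For arbitrary $S$ and $\beta\ge0$, $\Gamma\le134n^\alpha(1+\ln n)^2$.*

The proof rests on two estimates, one in time and one in frequency.

**Lemma 3.** *Let $\gamma$ be any complex number with $\operatorname{Re}\gamma>0$, and define $\theta,\zeta,\alpha$ from it as in (5). For every node $o$ and every set $S$ of $k$ nodes,*
$$\int_0^\infty\sum_{j\in S}\big|(H\mathrm e^{-\gamma tH})_{oj}\big|\,dt\le\frac{67}{\operatorname{Re}\gamma}k^\alpha(1+\ln k)^2.$$

*Proof.* By rescaling time and conjugating, assume $|\gamma|=1$ and $\theta\ge0$. Put
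$$\Lambda=1+\ln k,\qquad\varepsilon=\frac\zeta{2\Lambda},\qquad\theta'=\theta+\arcsin\varepsilon<\frac\pi2,\qquad q=\frac2{1+\cos\theta'}.$$
Then $1-1/q\le\alpha+\varepsilon$, so Hölder's inequality gives
$$\sum_{j\in S}|u_j|\le\sqrt{\mathrm e}\,k^\alpha\|u\|_q\qquad(u\in\mathbb C^n).\tag{9}$$

The disk with center $\gamma t$ and radius $\varepsilon t$ lies in the sector $|\arg w|\le\theta'$, where $\|\mathrm e^{-wH}\|_q\le1$ by Lemma 1(b). Cauchy's estimate gives $\|(\varepsilon tH)^r\mathrm e^{-\gamma tH}\|_q\le r!$, and hence
$$\|(1+\varepsilon tH)^2\mathrm e^{-\gamma tH}\|_q\le5.$$
Set $s=1/(\varepsilon t)$. Since $\|\cdot\|_q\le\|\cdot\|_1$ on vectors, Lemma 2 yields
$$\|H\mathrm e^{-\gamma tH}\delta_o\|_q\le5s^2\|H(s+H)^{-2}\delta_o\|_1\le10s^2\rho'(s)/\rho(s).$$

Let $s_0=\inf\{s>0:\rho(s)\ge\mathrm e^{-2\Lambda}\}$ and $T=1/(\varepsilon s_0)\in(0,\infty]$. As $|dt|=ds/(\varepsilon s^2)$,
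$$\int_0^T\|H\mathrm e^{-\gamma tH}\delta_o\|_q\,dt\le\frac{10}\varepsilon\int_{s_0}^\infty\frac{\rho'}\rho\,ds\le\frac{40\Lambda^2}\zeta.$$
By symmetry of $H$ and (9), the interval $[0,T]$ contributes at most $66k^\alpha\Lambda^2/\zeta$.

If $T<\infty$, then $\rho(s_0)=(\mathrm ek)^{-2}$. The spectral expansion and Cauchy–Schwarz give, for each $j$,
$$\int_T^\infty\big|(H\mathrm e^{-\gamma tH})_{oj}\big|\,dt\le\frac1\zeta\sum_l|v_l(o)v_l(j)|\mathrm e^{-\zeta T\lambda_l}\le\frac{\sqrt{\rho(s_0)}}\zeta.$$
Here we used (3) and $\mathrm e^{-2\zeta T\lambda}\le(1+\varepsilon T\lambda)^{-1}$. Summing over $S$ adds at most $1/(\mathrm e\zeta)$. ∎

**Lemma 4.** *Let $\beta>0$, $\mu\in\mathcal R$ and $u=\zeta\mu(\mu-H)^{-1}\delta_o$. For every set $S$ of $k$ nodes,*
$$\sum_{j\in S}|u_j|\le(1+48/\alpha)k^\alpha.$$

*Proof.* Since $\operatorname{Im}\mu=\zeta|\mu|$, we have $\|u\|_2\le1$. Take the endpoint exponent $q=2/(1+\zeta)=1/(1-\alpha)$. For $\tau>0$, define
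$$\phi(r)=\begin{cases}(4\tau)^{q-2}\big[1+\mathrm i\zeta\big(1-\frac r{4\tau}\big)\big],&r\le4\tau,\\ r^{q-2},&r\ge4\tau.\end{cases}$$
For $r>4\tau$, condition (2) holds with equality at $\vartheta=\theta$. For $x=r/(4\tau)<1$, it reads $2-(2-3x)\sin\theta\ge x$. This is affine in $x$ and holds at $x=0$ and $x=1$.

Now $\mathrm e^{\mathrm i\theta}Hu=\mathrm i|\mu|(u-\zeta\delta_o)$, so Lemma 1(a) gives
$$\sum_j|u_j|^2\operatorname{Im}\phi(|u_j|)\le\zeta|\Psi(u_o)|\le\sqrt2\,\zeta|u_o|^{q-1}\le\sqrt2\,\zeta.$$
All terms on the left are nonnegative. Each node with $\tau<|u_j|\le2\tau$ contributes at least $\zeta\tau^q/8$, so there are at most $12\tau^{-q}$ such nodes. Applying this at the levels $\tau,2\tau,4\tau,\dots$ gives
$$\sum_{j\in S}|u_j|\le k\tau+\frac{24\tau^{1-q}}{1-2^{1-q}}.$$
Choose $\tau=k^{-1/q}$ and use $1-2^{1-q}\ge(q-1)/2\ge\alpha/2$. ∎

*Proof of Theorem 1.* By (6), the forced response is the convolution of $\operatorname{Re}(H\mathrm e^{-\gamma tH})$ with $\tilde d$. Since $\operatorname{Re}\gamma=1$, Lemma 3 proves (a). Applying it to all $n$ nodes, with $\|\tilde d\|_\infty\le2$, proves (c).

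For (b), substitute $L\hat d=H\hat d$ and $(H-\mu)^{-1}H=1+\mu(H-\mu)^{-1}$ in (7). Lemma 4 and (8) give
$$|\hat e_o|\le\frac\zeta2+\frac12\Big(1+\frac{48}\alpha\Big)k^\alpha+\frac1\beta\le\frac{25}\alpha k^\alpha,$$
because $2\alpha\le1$ and $2\alpha\le\sin\theta\le\beta$. ∎

**Remark 1.** At $\beta=0$, part (a) bounds the gain of ordinary consensus by $67(1+\ln k)^2$. Any polynomial growth in $k$ is therefore caused by the auxiliary layer.

## IV. Networks Attaining the Amplification Exponent

Throughout this section $\beta>0$. All attacks have the form $\mathbf 1_S\cos\nu t$, so they need no access to the auxiliary layer.

**Theorem 2 (Weighted trees).**

*(a) For each loop and each $k\ge1$, there is a weighted tree with $k$ compromised DGs, none of them a leader, such that*
$$\Gamma_{\sin}\ge\frac{\sin\theta}{280}k^\alpha-\frac1\beta.$$

*(b) For the frequency loop and infinitely many $n$, there is a weighted path on $n$ nodes whose only leader is its only compromised DG, and for which $\Gamma_{\sin}\ge c_\beta n^\alpha$, with $c_\beta>0$.*

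We first reduce the theorem to the construction of an approximate eigenvector.

**Lemma 5.** *Suppose that all nodes of $S$ have the same pinning gain $g$, that $o\notin S$, and that $(H-\mu)u=f\mathbf 1_S$ with $\mu\notin\mathbb R$ and $u_o\ne0$. Then $f\ne0$ and*
$$F(\mu):=\big[(H-\mu)^{-1}L\mathbf 1_S\big]_o=(\mu-g)u_o/f.$$
*If $\mu\in\mathcal R$, then $\Gamma_{\sin}\ge\frac\zeta2|F(\mu)|-1/\beta$.*

*Proof.* The spectrum of $H$ is real, so $f\ne0$. The formula follows from $L\mathbf 1_S=(H-\mu)\mathbf 1_S+(\mu-g)\mathbf 1_S$. The last claim follows from (6)–(8) with $\hat d=\mathbf 1_S$. ∎

*Proof of Theorem 2.* Put
$$\sigma=\frac{1-\mathrm e^{-\mathrm i\theta}}2,\qquad\mu_0=\sigma(1-\sigma)=\frac{\sin\theta}2\,\mathrm i\mathrm e^{-\mathrm i\theta}\in\mathcal R.$$
Then $\operatorname{Re}\sigma=|\sigma|^2=\alpha$, $|1-\sigma|^2=1-\alpha$ and $|1-2\sigma|=1$.

*The network.* Let $m=\lceil1/\zeta\rceil\ge2$, $K=mk$ and $a=|\mu_0|$. Take a path on the nodes $m,\dots,K$, with weight $j(j+1)$ on the edge $(j,j+1)$. Attach a node $o$ to node $m$ and $k$ leaves to node $K$, all with weight $a$. These $k$ leaves form $S$. Set $g_m=1$ in the frequency loop and $g_m=0$ in the power loop. All other pinning gains vanish.

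*The vector.* With $\mu=\mu_0$ and $\eta=1-\mu/a$, define $u_o=1$, $u_m=\eta$, and
$$jy_j=\mu\Big(1+\sum_{l=m}^ju_l\Big)-g_mu_m,\qquad u_{j+1}=u_j-\frac{y_j}{j+1}.\tag{10}$$
Give each node of $S$ the value $u_K-my_K/a$. Then $jy_j$ is the flow from node $j$ toward $S$, and substitution shows that
$$(H-\mu)u=f\mathbf 1_S,\qquad f=-\mu u_K-\eta my_K.\tag{11}$$

*Its decay.* Let $X_j=(1-\sigma)u_j-y_j$ and $Y_j=y_j-\sigma u_j$. With $l=j+1$, (10) becomes
$$X_l=\Big(1-\frac\sigma l\Big)X_j+\frac{\mu y_j}{l^2},\qquad Y_l=\Big(1-\frac{1-\sigma}l\Big)Y_j-\frac{\mu y_j}{l^2}.\tag{12}$$
Also $(1-2\sigma)u_j=X_j+Y_j$ and $(1-2\sigma)y_j=\sigma X_j+(1-\sigma)Y_j$. Hence $|u_j|$ and $|y_j|$ are at most $W_j:=|X_j|+|Y_j|$.

Both bracketed multipliers in (12) have squared modulus at most $1-\alpha(2/l-1/l^2)$. Since $2|\mu|\le1$,
$$W_l\le\Big(1-\frac\alpha l+\frac5{4l^2}\Big)W_{l-1}.$$
Initially, $|\eta|=|1-\mathrm i\mathrm e^{-\mathrm i\theta}|\le\sqrt2\zeta$ and $|y_m|\le3/m\le3\zeta$, so $W_m\le8\zeta$. Using $\sum_{l=m+1}^K1/l\ge\ln(k/2)$ and $\sum_{l\ge3}l^{-2}<0.4$, we obtain
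$$W_K\le8\sqrt{2\mathrm e}\,\zeta k^{-\alpha}\le20\zeta k^{-\alpha}.$$
As $m\zeta\le2$, (11) gives $|f|\le70\zeta k^{-\alpha}$. Lemma 5 with $g=0$ proves (a).

For (b), take $k\ge2$, delete the $k$ leaves, and set $g_m=0$, $g_K=K$ and $S=\{K\}$. The same vector satisfies $(H-\mu)u=K(u_K-y_K)\delta_K$. Since $|\mu-K|\ge K/2$, Lemma 5 gives $\Gamma_{\sin}\ge k^\alpha/160-1/\beta$. Here $n=m(k-1)+2$, which proves (b). ∎

The graphs in [4] have unit weights and unit pinning gains. This restriction leaves the exponent unchanged.

**Theorem 3 (Unweighted trees).** *For each loop and all sufficiently large $k=2^\ell$, there is an unweighted tree of maximum degree three, with $O(k\log k)$ nodes and $k$ compromised leaves, such that $\Gamma_{\sin}\ge c_\beta k^\alpha/\log k$, with $c_\beta>0$. In the frequency loop there is one leader, which is uncompromised and has unit pinning gain.*

*Proof.* Constants may depend on $\beta$.

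*The tree.* Put $D(x)=4/(2-x)^2$ and $B_j=\ell\int_0^{j/\ell}D(x)\,dx$. Let $b_j=\lfloor B_j\rfloor-\lfloor B_{j-1}\rfloor$ for $1\le j<\ell$, and let $b_\ell=1$. Since $1\le D\le4$ on $[0,1]$, we have $1\le b_j\le4$.

A *cell* is a path $1,\dots,\ell$ with a pendant path of $b_j-1$ nodes attached at node $j$. Arrange cells in a complete binary tree with $\ell$ levels, joining node $\ell$ of each parent to node $1$ of its two children. Attach two leaves to node $\ell$ of each last-level cell. These $2^\ell$ leaves form $S$. In the frequency loop, the leader is node $1$ of the root cell. The degree and size claims follow.

*One cell.* Set $\kappa=\mu_0/4$ and $\mu=\kappa/\ell^2\in\mathcal R$. We solve $(H-\mu)u=0$ outside $S$, with equal values in cells of the same level. Pendant paths have at most three nodes, so their equations force the values $(1+O(\ell^{-2}))u_j$ on the path attached at $j$.

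Let $u_0$ be the value at the node preceding the cell. Let $y_j=\ell(u_j-u_{j+1})$ for $0\le j<\ell$, and let $y_\ell$ be $\ell$ times the total flow to the two successors. Summing the equations at node $j$ and its pendant path gives
$$u_j=u_{j-1}-\frac{y_{j-1}}\ell,\qquad y_j=y_{j-1}+\frac\kappa\ell b_j\big(1+O(\ell^{-2})\big)u_j.$$
The rounding errors $\epsilon_j=\sum_{l\le j}b_l-B_j$ are bounded. In the variables $u_j$ and $\tilde y_j=y_j-\kappa\epsilon_ju_j/\ell$, one step therefore has the matrix
$$I+\frac1\ell\begin{bmatrix}0&-1\\ \kappa D(j/\ell)&0\end{bmatrix}+O(\ell^{-2}).$$
By the standard error estimate for Euler's method, the product of these matrices is within $O(1/\ell)$ of the transition matrix on $[0,1]$ of
$$u'=-y,\qquad y'=\kappa Du.$$
This system has the solutions $u=(2-x)^\varsigma$, $y=\varsigma(2-x)^{\varsigma-1}$, for $\varsigma\in\{\sigma,1-\sigma\}$.

Each child receives the data $(u_\ell,y_\ell/2)$. The map from one level to the next is thus $\mathcal M_\ell=\mathcal M+O(1/\ell)$, where
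$$\mathcal M\begin{bmatrix}1\\ \varsigma/2\end{bmatrix}=2^{-\varsigma}\begin{bmatrix}1\\ \varsigma/2\end{bmatrix},\qquad\varsigma\in\{\sigma,1-\sigma\}.$$
Working in this eigenbasis gives $\|\mathcal M_\ell^\ell\|\le C(2^{-\alpha}+C/\ell)^\ell=O(k^{-\alpha})$.

*The two ends.* In the power loop, start with $(u_0,y_0)=(1,0)$, which represents zero inflow. Let $o$ be node $1$ of the root cell, so that $u_o=1$.

In the frequency loop, start with $(0,1)$, since unit pinning acts as a neighbor of value zero. Let $o$ be node $\ell$ of the root cell. As $\ell\to\infty$,
$$u_o\to\mathcal M_{12}=\frac{2(2^{-\sigma}-2^{\sigma-1})}{2\sigma-1},$$
which is nonzero because $\alpha<1/2$.

In both cases the data $(u_*,y_*)$ reaching $S$ are $O(k^{-\alpha})$. Each node of $S$ takes the value $u_*-y_*/\ell$ and has the residual
$$f=-y_*/\ell-\mu(u_*-y_*/\ell)=O(k^{-\alpha}/\ell).$$
Hence $|\mu u_o/f|\ge ck^\alpha/\ell$, and Lemma 5 completes the proof. ∎

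**Remark 2.** For fixed $\beta>0$ and uncompromised leaders, the supremum of $\Gamma$ over networks is $k^{\alpha+o(1)}$, while that of $\Gamma_{\sin}$ is $\Theta(k^\alpha)$. The exponent increases with $\beta$ toward $1/2$. For the gain $\beta=2$ used in [4], it is about $0.276$. Theorem 2(b) shows that the hypothesis on leaders is necessary for any bound independent of $n$.

## V. General Inter-Layer Coupling and Resilient Retuning

For (P3), consider $N$ layers with the same network:
$$\dot\xi=-(\Phi\otimes H)\xi+\delta_1\otimes Ld,\tag{13}$$
where $e$ is the first block of $\xi$, and $\Phi\in\mathbb R^{N\times N}$ has all eigenvalues in the open right half-plane. Put
$$\psi(s)=\big[(s+\Phi)^{-1}\big]_{11},\qquad\zeta_\Phi=\min\Big\{\frac{\operatorname{Re}\gamma}{|\gamma|}:-\gamma\text{ is a pole of }\psi\Big\}.$$

**Theorem 4 (General coupling).** *For either loop of (13), let $\Gamma_k$ be the supremum of $\Gamma$ over all networks and all sets of $k$ compromised DGs containing no leader. Then*
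$$\Gamma_k\le C_\Phi\,k^{(1-\zeta_\Phi)/2}(1+\ln k)^{N+1}.$$
*If $\zeta_\Phi<1$, then also $\Gamma_k\ge c_\Phi k^{(1-\zeta_\Phi)/2}$ for large $k$, with $c_\Phi>0$. In particular, $\Gamma_k$ is polylogarithmically bounded if and only if all poles of $\psi$ are real.*

*Proof.* By partial fractions, the impulse response is
$$\sum_{\gamma,r}c_{\gamma r}\,\partial_\gamma^r\mathrm e^{-\gamma tH}L,$$
where $-\gamma$ runs over the poles of $\psi$ and $0\le r<N$. Apply Cauchy's formula on a circle about $\gamma$ of radius $\operatorname{Re}\gamma/(2+2\ln k)$, and use Lemma 3 on that circle. The exponent changes by $O(1/(1+\ln k))$, and the derivative costs $O((1+\ln k)^r)$. This proves the upper bound.

For the lower bound, we must exclude cancellation between poles. Use the trees of Theorem 2(a) with $\zeta=\zeta_\Phi$ and the corresponding $\theta,\alpha,\mu_0$. Write $F_k$ for the function in Lemma 5. The attack $\mathbf 1_S\cos\nu t$ produces
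$$\hat e_o=\sum_{\gamma,r}c_{\gamma r}\,\partial_\gamma^r\big[\gamma^{-1}F_k(\mathrm i\nu/\gamma)\big].\tag{14}$$

*Size of $F_k$.* For $\operatorname{Im}\mu>0$, put $\sigma(\mu)=\frac12-\sqrt{\frac14-\mu}$ with the principal root, so that $\operatorname{Re}\sigma<1/2$. Equations (10)–(12) hold for these $\mu$, with $a$ and $m$ fixed. Uniformly on compact sets, they give
$$W_l\le\exp\big(-\operatorname{Re}\sigma/l+O(l^{-2})\big)W_{l-1},$$
and so $f=O(k^{-\operatorname{Re}\sigma})$. Thus the functions $k^{\sigma(\mu)}/F_k(\mu)$ are analytic, zero-free and locally uniformly bounded.

By Lemma 4, their moduli at $\mu_0$ are bounded below. By Hurwitz's theorem, every subsequential limit is therefore zero-free. Montel's theorem now shows that
$$F_k=k^{\sigma}E_k,$$
where $E_k$ and $1/E_k$ are locally bounded uniformly in $k$. The same holds for all derivatives of $E_k$. Since $\sigma'\ne0$, each term of (14) with $c_{\gamma r}\ne0$ has exact order $k^{\operatorname{Re}\sigma(\mathrm i\nu/\gamma)}(\ln k)^r$.

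*The dominant term.* Write $1-2\sigma(\mu)=x-\mathrm iy$, where $x,y>0$. From $4\mu=1-(x-\mathrm iy)^2$,
$$\frac{\operatorname{Im}\mu}{|\mu|}=\frac{2xy}{\sqrt{(1-x^2-y^2)^2+4y^2}}\le x.$$
Hence $\operatorname{Im}\mu/|\mu|\ge\zeta$ implies $\operatorname{Re}\sigma(\mu)\le\alpha$, with equality only at $\mu=\mu_0$. This applies to every point $\mathrm i\nu/\gamma$ in (14).

Since $\Phi$ is real, $\psi$ has a pole $-\gamma_0$ with $\arg\gamma_0=\theta$. Choose $\nu=|\gamma_0\mu_0|$. Then $\mathrm i\nu/\gamma=\mu_0$ only for $\gamma=\gamma_0$. The highest derivative at $\gamma_0$ dominates (14), and $|\hat e_o|\ge c_\Phi k^\alpha$ for large $k$. ∎

**Corollary 1 (Additional competitive layers).** *If $\Phi=I+\Omega$, where $\Omega$ is skew-symmetric and $\|\Omega\delta_1\|_2=\beta>0$, then the exponent in Theorem 4 is at least $\frac12(1-1/\sqrt{1+\beta^2})$.*

*Proof.* The spectral theorem gives $\psi(s)=\sum_lw_l/(s+1+\mathrm i\omega_l)$, with $w_l>0$, $\sum w_l=1$ and $\sum w_l\omega_l^2=\beta^2$. Some $|\omega_l|$ is therefore at least $\beta$. ∎

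Now change only the auxiliary equation of (4), to
$$\dot z=-\beta He-hHz,\qquad h>0.\tag{15}$$
This requires no new links and leaves the attack-free equilibria unchanged.

**Corollary 2 (Retuning).** *For (15) with $\beta>0$, $\Gamma_k$ is polylogarithmically bounded if and only if $|h-1|\ge2\beta$. If $h=1+5\beta/2$, then on every network and for every $S$,*
$$\Gamma\le\frac3{1+\beta}\Gamma^0,$$
*where $\Gamma^0$ is the attack gain without the auxiliary layer. If, in addition, $S$ contains no leader, then $\Gamma\le201(1+\ln k)^2/(1+\beta)$.*

*Proof.* Here $\psi(s)=(s+h)/((s+1)(s+h)+\beta^2)$. There is no cancellation, and the poles are real exactly when $|h-1|\ge2\beta$. For $h=1+5\beta/2$, the impulse response is
$$\Big(\tfrac43\mathrm e^{-(1+\beta/2)tH}-\tfrac13\mathrm e^{-(1+2\beta)tH}\Big)L.$$
For real $\gamma>0$, rescaling time shows that $\mathrm e^{-\gamma tH}L$ has gain $\Gamma^0/\gamma$. The comparison follows from
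$$\frac8{3(2+\beta)}+\frac1{3(1+2\beta)}\le\frac3{1+\beta},$$
and Remark 1 gives the last bound. ∎

## VI. Analytical Case Study

Consider the power loop on the four-DG ring of [4]. The vector $v=[1,-1,1,-1]^T$ satisfies $Lv=4v$. For an attack $d=v\,w(t)$ with $|w|\le1$, the forced error is a multiple of $v$, with scalar transfer function $\psi(s/4)$.

Under (4), the constant attack $w=1$ leaves the error $1/(1+\beta^2)$ at each DG. The attack $w=\cos4\beta t$ leaves the amplitude
$$|\psi(\mathrm i\beta)|=\sqrt{\frac{1+\beta^2}{1+4\beta^2}}>\frac12.$$
The bound in [4, Theorem 2] would limit this amplitude to $2/\sqrt{1+\beta^2}$, so it fails for this bounded attack whenever $\beta\ge4$.

With $h=1+5\beta/2$, the scalar impulse response is positive. The worst error over all $|w|\le1$ is then $\psi(0)=h/(h+\beta^2)$.

| $\beta$ | Bound of [4] | Original, constant attack | Original, resonant attack | Retuned, worst $w$ |
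|---|---|---|---|---|
| 2 | 0.894 | 0.2000 | 0.542 | 0.600 |
| 10 | 0.199 | 0.0099 | 0.502 | 0.206 |
| 50 | 0.040 | 0.0004 | 0.500 | 0.048 |

Retuning weakens the rejection of constant attacks from order $\beta^{-2}$ to order $\beta^{-1}$. In return, the error tends to zero with increasing $\beta$, uniformly over attack waveforms.

## VII. Conclusion

In the linear secondary-control model on undirected networks with uncompromised leaders, a skew-coupled auxiliary layer raises the worst-case effect of $k$ compromised DGs from $O(\log^2k)$ to $k^{(1-\zeta)/2+o(1)}$, where $\zeta=1/\sqrt{1+\beta^2}$. The same formula, with the least visible damping ratio, holds for all stable couplings of the form (13). An overdamped auxiliary layer removes the polynomial growth and gives attenuation of order $1/\beta$ against all bounded attacks.

The lower bounds are asymptotic, and they do not show large amplification in microgrids with few DGs. The order is exact for single-frequency attacks on (4). For arbitrary attacks, a factor $\log^2k$ remains between our bounds. Closing this gap and including the electrical dynamics are left open.
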